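\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Complexity of multilevel optimization problems with an arbitrary structure of anticipation and parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The complexity of a multilevel problem is usually read from its number of levels, although some levels, such as the adversaries that model near-optimality robustness, are known to add nothing to it. We determine which levels count. For every connected graph of anticipation and parameterization between levels, and every placement of near-optimality robustness constraints, the linear and the bounded mixed-integer problems are shown to be complete for a class $\Sigma_s^P$ or $\Delta_s^P$ that can be computed from this structure in polynomial time. The upper bounds hold even when the number of levels is part of the input. As a consequence, near-optimality robustness can move a mixed-integer problem from $\Sigma_s^P$ to $\Sigma_{2s-1}^P$ and a linear problem from $\Sigma_s^P$ to $\Sigma_{s+1}^P$, and never further.
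\end{abstract}

\section{Introduction}

In a multilevel optimization problem, several decision-makers act in sequence. The problem of each of them may be parameterized by earlier decisions and may anticipate later ones. When all these interactions are allowed, every additional level costs one level of the polynomial hierarchy \cite{jeroslow,sc1}. Many models, however, contain only a few of the possible interactions.

Near-optimality robustness \cite{bab1} shows that the missing interactions matter. A leader protects its constraints against all responses of a follower that are within a tolerance of optimality, and the worst response is chosen by an additional, adversarial level. Besan\c{c}on, Anjos and Brotcorne \cite{bab2} gave conditions under which this level leaves the upper bound on complexity unchanged, for three configurations of levels. They noted that their arguments rely only on which levels anticipate and parameterize which others. This raises a general question: given such a structure, what is the complexity of the problems that have it?

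In this paper, we answer the question for all structures, with or without near-optimality robustness. We attach to each structure an integer $h$, its depth, which counts nested loops in which a subproblem both depends on the decisions of an enclosing problem and affects that problem in return. The bounded mixed-integer problems with this structure are complete for $\Sigma_h^P$ or for $\Delta_{h+1}^P$, and a simple test tells which. The linear problems, for which the depth is defined slightly differently, are complete for $\Sigma_{h-1}^P$ or for $\Delta_h^P$. The upper bounds depend only on the depth, so they apply to problems with arbitrarily many levels.

The classification gives the exact cost of near-optimality robustness. The cost is zero for a broad family of structures, wherever the protections are placed. In general, robustness can almost double the depth of a mixed-integer problem, whereas it adds at most one to the depth of a linear problem. We also find structures for which removing integrality requirements raises the complexity by arbitrarily many levels.

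The paper proceeds as follows. Section~\ref{sec:background} sets the notation and reviews earlier results. Section~\ref{sec:depth} defines the depth. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the matching lower bounds. Section~\ref{sec:price} compares near-optimal robust problems with their canonical counterparts, and Section~\ref{sec:conclusion} concludes.

\section{Background on multilevel optimization and hierarchical structures}\label{sec:background}

We first define the problems under study and then summarize what is known about them. The levels are numbered $1,\dots,k$ in the order in which they decide. Level $i$ chooses a vector $x_i$, and we write $x=(x_1,\dots,x_k)$, $x_{<i}=(x_1,\dots,x_{i-1})$ and $x_T=(x_i)_{i\in T}$. Level $i$ minimizes a linear function $f_i$ of $x_i,\dots,x_k$. Its constraints $C_i$ are linear inequalities in $x$, called rows, and possibly integrality requirements on $x_i$. All data are rational.

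Near-optimality robustness is specified by a set $R$ of pairs $(i,j)$ with $i<j$. For each pair, level $i$ protects a subset $C_{ij}$ of its rows against deviations of level $j$ with tolerance $\delta_{ij}\ge0$. Let $S_{k+1}$ be the whole space. For $i=k,\dots,1$, the near-optimal, feasible and optimal sets are
\begin{align*}
Z_{ij}(x)&=\{z\in F_j : z_{<j}=x_{<j},\ f_j(z)\le f_j(x)+\delta_{ij}\},\\
F_i&=\{x\in S_{i+1} : x\text{ satisfies }C_i,\text{ and all }z\in Z_{ij}(x)\text{ satisfy }C_{ij}\text{ whenever }(i,j)\in R\},\\
S_i&=\{x\in F_i : f_i(x)\le f_i(z)\text{ for all }z\in F_i\text{ with }z_{<i}=x_{<i}\}.
\end{align*}
The decision problem asks, given a bound $\Gamma$, whether some $x\in F_1$ has $f_1(x)\le\Gamma$. For $R=\emptyset$ this is the usual optimistic multilevel problem, called \textbf{canonical} in \cite{bab2}. The robust models of \cite{bab2} correspond to $R=\{(1,2)\}$ and $R=\{(i,k):i<k\}$, with all rows protected.

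We consider two classes of instances.
\begin{itemize}
\item[(MI)] Every variable has finite bounds among the rows of its own level, and the continuous variables of a level do not appear at later levels. The second assumption is taken from \cite{bab2,fischetti}.
\item[(LP)] All variables are continuous, and there is no other restriction.
\end{itemize}
We set $e=0$ for (MI) and $e=1$ for (LP).

\begin{definition}
A \emph{structure} is a pair $(G,R)$, where $G$ is a directed graph on $\{1,\dots,k\}$ whose underlying undirected graph is connected. An instance has this structure if its robustness pairs are $R$ and if, for $i\ne j$, the variables $x_j$ appear in $f_i$ or $C_i$ only when $(i,j)$ is an arc. For such an arc, $i$ \emph{is parameterized by} $j$ if $j<i$, and $i$ \emph{anticipates} $j$ if $j>i$.
\end{definition}

Connectivity only excludes groups of levels unrelated to the leader. We use the classes $\Sigma_0^P=\mathcal P$, $\Sigma_{s+1}^P=\mathcal{NP}^{\Sigma_s^P}$ and $\Delta_{s+1}^P=\mathcal P^{\Sigma_s^P}$ of the polynomial hierarchy \cite{stockmeyer}, with polynomial-time many-one reductions.

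Most earlier results concern canonical problems on the complete graph. Jeroslow \cite{jeroslow} proved that $k$-level linear problems are $\Sigma_{k-1}^P$-hard and that binary ones are $\Sigma_k^P$-hard. The matching upper bound in the linear case is due to Buchheim \cite{buchheim} for $k=2$, and to Sugishita and Carvalho \cite{sc1} for every fixed $k$, with an extension to mixed-binary problems. In \cite{sc2}, the latter authors determine the effect of coupling constraints and variable bounds. They show that feasibility can be hard merely because a lower level has no optimal solution, and that deciding whether the optimum is attained is $\Delta_k^P$-complete for $k\ge3$. Completeness results for multilevel versions of many combinatorial problems are given in \cite{grune}.

Several particular structures are known to be easier than their number of levels suggests. Besides those of \cite{bab2}, they include the independent pessimistic linear bilevel problem, which is polynomial \cite{wiesemann}, and pessimistic problems that can be rewritten as optimistic ones \cite{zeng,henke}. A special three-level problem is reduced to a single level in \cite{dempe}. Problems with a sequence of followers, which arise in energy markets, are treated by lexicographic reformulations in \cite{byeon,xia}. General networks of optimization problems are introduced in \cite{laine}, with a focus on computing local equilibria. We know of no earlier classification of complexity by structure.

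We rely on two known facts. A \emph{linear formula} is a first-order formula over the reals whose atoms are rational linear inequalities.

\begin{proposition}[\cite{sontag}; see also {\cite[Lemmas 6--8]{sc1}}]\label{prop:size}
Fix $r$, and let a nonempty set be defined by a linear formula of length $L$ in which blocks of quantifiers are nested at most $r$ deep. Then the set contains a rational point of size polynomial in $L$. The infimum of a coordinate over the set, if finite, is also rational of size polynomial in $L$.
\end{proposition}

Indeed, such a set is a finite union of solution sets of weak and strict linear inequalities. Boolean operations create no new hyperplanes, and a projection increases the size of each inequality only polynomially.

\begin{proposition}[\cite{stockmeyer,wrathall,krentel1,krentel2}]\label{prop:qbf}
Fix $h>e$. Given a formula $\chi$ in conjunctive normal form on Boolean vectors $\xi_{e+1},\dots,\xi_h$, define
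\[
V_{e+1}=\chi,\qquad V_{t+1}=\neg\,\exists\xi_t\,V_t .
\]
Deciding whether some $\xi_h$ satisfies $V_h$ is $\Sigma_{h-e}^P$-complete. Deciding whether such a vector exists and the largest one, read as a binary number, is odd is $\Delta_{h-e+1}^P$-complete.
\end{proposition}

\section{Depth of a hierarchical structure}\label{sec:depth}

In this section, we define the two invariants on which the classification rests. Adjacency and connectivity always refer to the undirected graph underlying $G$.

\begin{definition}
The \emph{block} $T_c$ of level $c$ is the connected component of $c$ in the subgraph induced by $\{c,\dots,k\}$. A level $i\notin T_c$ \emph{drives} $T_c$ if some level of $T_c$ is parameterized by $i$. It \emph{watches} $T_c$ if it anticipates some level of $T_c$.
\end{definition}

Blocks are the subtrees of the elimination tree used in sparse matrix factorization \cite{liu}, with level $k$ eliminated first. If $u\in T_c$, then $T_u\subseteq T_c$. If $i\notin T_c$ is adjacent to $T_c$, then $i<c$, level $i$ drives or watches $T_c$, and $T_c\subset T_i$. The components of the subgraph induced by $\{j,\dots,k\}$ are blocks, and we denote them by $T_u$, $u\in U_j$.

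\begin{definition}
An \emph{adversary} is a pair $(i,u)$ such that $i$ watches $T_u$ and $u\in U_j$ for some $(i,j)\in R$. The \emph{players} are the levels and the adversaries. Each player $\tau$ has a block $T(\tau)$ and an \emph{owner} $\ell(\tau)$. These are $T_c$ and $c$ for a level $c$, and $T_u$ and $i$ for an adversary $(i,u)$. A player $\sigma\ne\tau$ is \emph{inner} to $\tau$ if $\ell(\sigma)\in T(\tau)$.
\end{definition}

If $\sigma$ is inner to $\tau$, then $T(\sigma)\subseteq T(\tau)$, with equality only when $\tau$ is an adversary $(i,u)$ and $\sigma$ is the level $u$. The relation is therefore transitive and acyclic, and the following recursion is well defined.

\begin{definition}\label{def:depth}
Let $\sigma$ be inner to $\tau$.
\begin{enumerate}
\item $\sigma$ is \emph{driven in} $\tau$ if a level of $T(\tau)$ drives $T(\sigma)$.
\item $\sigma$ is \emph{observed in} $\tau$ if a level of $T(\tau)\cup\{\ell(\tau)\}$ watches $T(\sigma)$. In the class (LP), it is also observed whenever $d(\sigma)\ge2$.
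\item $\sigma$ is a \emph{feedback player} of $\tau$ if it is both driven and observed in $\tau$.
\end{enumerate}
The depth $d(\tau)$ is the least positive integer such that $d(\tau)\ge d(\sigma)$ for all inner players $\sigma$ and $d(\tau)\ge d(\sigma)+1$ for all feedback players $\sigma$.

The \emph{depth of the structure} is $h=d(1)$. The structure has \emph{type} $\Delta$ if some player of depth $h$ is observed in level $1$, and type $\Sigma$ otherwise.
\end{definition}

An inner adversary is always observed, since its owner watches its block. The additional clause for (LP) reflects the fact that a subproblem can affect earlier levels simply by having no optimal solution. There are at most $k^2$ players, so the depth and the type are computable in polynomial time.

\begin{example}\label{ex:complete}
If $G$ is complete, then level $c+1$ is a feedback player of level $c$. The structure has depth $k$ and type $\Sigma$ for every $R$.
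\end{example}

\begin{example}\label{ex:sequential}
Suppose that $R=\emptyset$ and that only level $1$ anticipates other levels. Every other level has depth $1$. Hence $h\le2$, with type $\Sigma$ if $h=2$, however large $k$ is. The graph of leader, follower and adversary drawn in \cite{bab2} is of this kind.
\end{example}

\begin{example}
If $k=2$ and the only arc is $(1,2)$, the follower is observed but not driven. The depth is $1$ and the type is $\Delta$.
\end{example}

\begin{lemma}\label{lem:chain}
For every player $\tau$ of depth $h$, there is a chain of players $\tau_1,\dots,\tau_h=\tau$ such that $d(\tau_t)=t$ and $\tau_t$ is a feedback player of $\tau_{t+1}$ for $t<h$. Their blocks are strictly nested.
\end{lemma}
\begin{proof}
We show by induction that a player $\tau$ of depth $t\ge2$ has a feedback player of depth $t-1$. By definition, either this holds or some inner player $\sigma$ has depth $t$. In the second case, $\sigma$ has a feedback player of depth $t-1$. It is also a feedback player of $\tau$, because $T(\sigma)\cup\{\ell(\sigma)\}\subseteq T(\tau)$. The nesting is strict because a level that drives a block lies outside it.
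\end{proof}

\section{Complexity of multilevel problems of bounded depth}\label{sec:upper}

We establish the upper bounds in this section. The starting point is the classical value function reformulation, applied block by block.

By decreasing induction on $c$, we define a set $\Phi_c$. We write $\Phi_c(x)$ for the points of $\Phi_c$ that agree with $x$ outside $T_c$. The \emph{value} of level $c$ is
\[
\varphi_c(x)=\inf\{f_c(z):z\in\Phi_c(x)\}.
\]
An adversary $(i,u)$ has one value for each $(i,j)\in R$ with $u\in U_j$ and each row $a^\top x\le\beta$ of $C_{ij}$ with $a_{T_u}\ne0$, namely
\[
\psi_u^{ija}(x)=\sup\{a_{T_u}^\top z_{T_u} : z\in\Phi_u(x),\ f_u(z)\le\varphi_u(x)+\delta\},
\]
where $\delta=\delta_{ij}$ if $u=j$ and $\delta=0$ otherwise. The \emph{conditions} of level $i$ are the following.
\begin{itemize}
\item[(a)] $x$ satisfies $C_i$.
\item[(b)] $a_{<j}^\top x_{<j}+\sum_{u\in U_j:\,a_{T_u}\ne0}\psi_u^{ija}(x)\le\beta$ for each $(i,j)\in R$ and each row $a^\top x\le\beta$ of $C_{ij}$.
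\item[(c)] $f_i(x)\le\varphi_i(x)$.
\end{itemize}
A condition that contains an infinite value counts as violated. The set $\Phi_c$ consists of the points that satisfy (a) and (b) for all levels of $T_c$, and (c) for all levels of $T_c\setminus\{c\}$. The \emph{parameters} of $T_c$ are the variables of other levels that appear in the problems of the levels of $T_c$.

\begin{lemma}\label{lem:value}
The values of a player depend only on the parameters of its block. Moreover, $F_1=\Phi_1$.
\end{lemma}
\begin{proof}
The set $\Phi_c$ is described by the data of the levels of $T_c$ and by values of players with smaller blocks. The parameters of those blocks are variables or parameters of $T_c$. The first claim follows by induction.

We next show, by decreasing induction on $i$, that $F_i$ is described by (a) and (b) for all levels $\ge i$ and (c) for all levels $>i$, and that $S_i$ is obtained by adding (c) for level $i$. Suppose that $F_j$ has this description and fix $x_{<j}$. By the first claim, $F_j$ is then a Cartesian product with one factor for each $u\in U_j$. The factor is given by $\Phi_j(x)$ for $u=j$, and by the points of $\Phi_u(x)$ that satisfy (c) for $u\ne j$. The objective $f_j$ involves only the first of these factors, which gives the description of $S_j$.

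Now let $(i,j)\in R$ and $x\in S_{i+1}\subseteq S_j$. Then $f_j(x)=\varphi_j(x)$, and $Z_{ij}(x)$ is a product of nonempty sets, namely those used to define the values $\psi_u^{ija}(x)$. The supremum of a linear form over a product is the sum of its suprema over the factors. The robustness requirement is therefore equivalent to (b), which gives the description of $F_i$. Finally, $T_1$ contains all levels.
\end{proof}

Each value of a player $\tau$ is defined by an optimization problem. Its \emph{relaxed problem} is obtained by dropping (c) for the inner levels that are not observed in $\tau$.

\begin{lemma}\label{lem:relax}
There is a polynomial-time test with the following property. If an instance fails it, then $F_1=\emptyset$. If an instance passes it, then every relaxed problem has, for every $x$, the same set of attainable objective values as the original problem.
\end{lemma}
\begin{proof}
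Say that level $u$ is \emph{solvable} if $\varphi_u(x)$ is attained whenever $\Phi_u(x)\ne\emptyset$. We first show that the relaxation is exact for a player $\tau$, with block $T_c$, whose unobserved inner levels are all solvable.

Let $z$ be feasible for a relaxed problem of $\tau$, and let $u$ be the largest level of $T_c\setminus\{c\}$ whose condition (c) is violated. Then $u$ is unobserved and $z\in\Phi_u$. Replace $z$ by a minimizer of $f_u$ over $\Phi_u(z)$. All conditions of the levels of $T_u$ now hold.

No level of $T_c\cup\{\ell(\tau)\}$ watches $T_u$. The replacement therefore affects neither the objective of $\tau$ nor the rows and objective of any level $w\in T_c\setminus T_u$. It does not affect the values in the conditions of $w$ either. Such a value has a block $T_v$ with $v=w$ or with $T_v$ watched by $w$. If $T_v$ had a parameter in $T_u$, then $T_v\subset T_u$, and $w$ would belong to $T_u$ or watch it. The largest violating level has thus decreased. By repeating the step, we reach a feasible point of the original problem with the same objective value.

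In (MI), all parameters are integer variables. Once the integer variables are fixed, all values are constants, so $\Phi_u(x)$ is a finite union of polytopes. Every level is solvable and no test is needed.

In (LP), unobserved levels have depth $1$. For a level $u$ of depth $1$, no observed inner player is driven, so the values in its relaxed problem do not depend on the variables of $T_u$. That problem is thus empty or a linear program whose matrix and objective do not depend on $x$. The test checks, for every level $u>1$ of depth $1$, that this program has no recession direction of negative cost. If the test is passed, decreasing induction on $u$ shows that the relaxation is exact for all these levels and that they are solvable. If it fails, the relaxation is still exact for the largest failing level $u$. Then $\varphi_u$ is never finite, condition (c) of $u$ never holds, and $F_1=\emptyset$.
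\end{proof}

\begin{theorem}\label{thm:upper}
Fix $h$. The decision problem for instances whose structure has depth $h$ is in $\Delta_{h-e+1}^P$. For structures of depth $h$ and type $\Sigma$, it is in $\Sigma_{h-e}^P$. Both statements hold when the structure, including the number of levels, is part of the input.
\end{theorem}
\begin{proof}
We may assume that the instance passes the test of Lemma~\ref{lem:relax}. The \emph{table} of a player $\tau$ at $x$ lists the values of $\tau$ and of all inner players that are not driven in $\tau$. It has polynomially many entries, none of which depends on the variables of $T(\tau)$.

Let $\sigma$ be a player of the table and let $\sigma'$ be inner to $\sigma$ but not driven in $\sigma$. Every level that drives $T(\sigma')$ also drives $T(\sigma)$, so it lies outside $T(\tau)$. Hence $\sigma'$ is in the table too. The entries can therefore be ordered so that the relaxed problem of each entry involves only:
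\begin{itemize}
\item rows, objectives and integrality requirements of the instance;
\item earlier entries, which are constants in this problem;
\item values of feedback players, which have depth less than $d(\tau)$.
\end{itemize}

We first bound encoding sizes. The statement that a vector is the table of $\tau$ at $x$ is the conjunction, over all entries, of the statements that the entry is the optimal value of its relaxed problem. In each of them, earlier entries are read from the same vector, and the values of feedback players are introduced through the corresponding statements for their own tables. Infinite values are encoded by additional flag variables, and bounded integers by their binary digits. This gives a linear formula. Each unit of depth multiplies its length by a polynomial and adds a constant number of nested quantifier blocks.

Since $h$ is fixed, Proposition~\ref{prop:size} applies. For rational $x$, all finite entries have size polynomial in the sizes of the instance and of $x$. Likewise, if a relaxed problem has a solution that meets a given rational bound, it has one of polynomial size.

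We now show by induction on $d\le h$ that the table of a player of depth at most $d$ is computable in polynomial time with a $\Sigma_{d-e}^P$ oracle. The entries are computed in order. By the size bounds, each is found by binary search and rational reconstruction from queries asking whether its relaxed problem has a solution that meets a given bound. The same queries detect infinite values.

For $d=1$ there are no feedback players. A query is then a mixed-integer linear feasibility problem in (MI) and a linear one in (LP), so it is in $\Sigma_{1-e}^P$. For $d\ge2$, a query is answered by the following steps:
\begin{enumerate}
\item Guess a point of polynomial size;
\item Compute the values of the feedback players at this point;
\item Check the conditions of the relaxed problem and the bound.
\end{enumerate}
Step 2 takes polynomial time with a $\Sigma_{d-1-e}^P$ oracle by induction, so the query is in $\Sigma_{d-e}^P$.

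By Lemmas~\ref{lem:value} and~\ref{lem:relax}, the decision problem is one such query for level $1$, asked after its table has been computed. It is therefore in $\Delta_{h-e+1}^P$. If the type is $\Sigma$, every value in the relaxed problem of level $1$ belongs to a player of depth less than $h$. There are no such values if $h=1$, and otherwise they can all be computed in Step 2. The problem is then in $\Sigma_{h-e}^P$.
\end{proof}

For instance, the linear problems of Example~\ref{ex:sequential} are in $\mathcal{NP}$ with any number of followers.

\section{Complexity of multilevel problems with a given structure}\label{sec:lower}

In this section, we show that Theorem~\ref{thm:upper} is tight for every single structure. Fix a structure of depth $h>e$ and a formula $\chi$ as in Proposition~\ref{prop:qbf}, in which no clause contains a variable twice. We first encode $\chi$ in $h$ systems of constraints, called layers, and then place the layers in the structure.

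Layer $t$ has variables $y_t$, an input $\eta_t=(y_{t+1},\dots,y_h)$, constraints $D_t$ on $(y_t,\eta_t)$ and a linear \emph{score} $g_t(y_t)$.

For $t>e$, the variables are $\xi_t$ and a scalar $b_t$, all called \emph{bits}, together with a scalar $s_t$ in the class (LP). The constraints $D_t$ are as follows.
\begin{itemize}
\item The bits of $(y_t,\eta_t)$ lie in $[0,1]$, and they are integer in the class (MI).
\item $b_t\le b_{t+1}$ if $t<h$, and $b_h=1$ if $t=h$.
\item If $t=e+1$, the sum of the literals of each clause of $\chi$ is at least $b_t$. Here the negation of a bit $w$ is written $1-w$.
\end{itemize}
The score is $g_t=b_t$ for $e<t<h$, and $g_h$ is the number with binary expansion $\xi_h$. We denote by $M_t$ the sum of the coefficients of $g_t$.

In the class (LP), layer $1$ replaces integrality by a classical device \cite{jeroslow,audet}. Consider the pairs $(w,1-w)$ for all bits $w$ and the pairs $(s_t,1-b_t)$ for $t\ge2$. For each pair $(\pi,\pi')$, layer $1$ has a variable $\mu$ with constraints $0\le\mu\le\pi$ and $\mu\le\pi'$. The score $g_1$ is the sum of these variables.

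We define sets $Y_t(\eta)$ recursively. Layer $t$ is \emph{silent} at $\eta$ if $Y_t(\eta)$ is nonempty and $g_t$ vanishes on it. The set $Y_t(\eta)$ consists of the vectors $y$ such that $(y,\eta)$ satisfies $D_t$ and, if $t>1$, layer $t-1$ is silent at $(y,\eta)$. An assignment to some of the layers $t>e$ is \emph{valid} if its bits are $0$ or $1$ and, in the class (LP), $s_t\ge0$ and $s_t(1-b_t)=0$ in these layers.

\begin{lemma}\label{lem:layers}
Let $t>e$. If $\eta$ is not valid, then $Y_t(\eta)$ is empty. Otherwise, it consists of the valid $y_t$ such that $b_t\le b_{t+1}$ (or $b_h=1$ if $t=h$) and such that $b_t=1$ implies $V_t$.
\end{lemma}
\begin{proof}
In the class (LP), layer $1$ is silent exactly when $\min(\pi,\pi')=0$ for all pairs, that is, when its input is valid. The claim for $t=e+1$ follows in both classes. Suppose that it holds for some $t<h$. For a valid input, $Y_t$ contains the zero vector. It contains a point of positive score exactly when $b_{t+1}=1$ and $\exists\xi_tV_t$. Layer $t$ is thus silent exactly when its input is valid and $b_{t+1}=1$ implies $V_{t+1}$.
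\end{proof}

We now build an instance with the given structure. If the type is $\Sigma$, let $\tau_h$ be level $1$. If it is $\Delta$, let $\tau_h$ be a player of depth $h$ observed in level $1$. Let $\tau_1,\dots,\tau_h$ be a chain from Lemma~\ref{lem:chain}, with blocks $B_t=T_{c_t}$. For $t<h$, choose a level $p_t\in B_{t+1}$ that drives $B_t$.

For each $t$, every level of $B_t$ receives its own copy of $(y_t,\eta_t)$. The \emph{rows of layer $t$} are the following.
\begin{itemize}
\item For each edge of a spanning tree of $B_t$, the level at the tail of a corresponding arc equates its copy with that of the other endpoint. In the class (MI), all copies are declared binary.
\item Level $c_t$ imposes $D_t$ on its copy.
\item If $t<h$, a level of $B_t$ parameterized by $p_t$ equates its copy of $\eta_t$ with the copy of $(y_{t+1},\eta_{t+1})$ that $p_t$ holds in layer $t+1$.
\end{itemize}
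When these rows hold, $y_t$ and $\eta_t$ denote the common values of the copies. Any level that watches $B_t$ may use a copy of $y_t$ in its rows.

For each $t<h$ we add a \emph{test of layer $t$}, whose purpose is to force that layer to be silent. It takes one of three forms.
\begin{itemize}
\item[(T1)] The player $\tau_t$ is a level, and some $o_t\in B_{t+1}\cup\{\ell(\tau_{t+1})\}$ watches $B_t$. Then $c_t$ maximizes $g_t$, and $o_t$ has the unprotected row $g_t\le0$.
\item[(T2)] The player $\tau_t$ is a level and there is no such $o_t$. Since $\tau_t$ is observed in $\tau_{t+1}$, the class is (LP) and $t\ge2$. Then $c_t$ maximizes $s_t$.
\item[(T3)] The player $\tau_t$ is an adversary. Then its owner has the row $\hat g_t\le0$, protected for a pair of $R$ that gives rise to $\tau_t$.
\end{itemize}
Here, for any $t\le h$, we put $\hat g_t=g_t-M_tg_{t-1}$ if layer $t-1$ uses (T1) with $o_{t-1}\notin B_t$, and $\hat g_t=g_t$ otherwise. In the first case, $\tau_t$ is an adversary with owner $o_{t-1}$, so this owner may use both scores. A point \emph{passes} a test if it satisfies the rows of the test and the associated condition (b) or (c).

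All other objectives are zero for now, and no other row is protected. Condition (c) of a level $u$ with zero objective holds on all of $\Phi_u$ and can be ignored. If $\tau_t$ is an adversary, then $c_t$ is such a level, so the adversary ranges over all of $\Phi_{c_t}(x)$, whatever the tolerance.

Let $N_t$ be the set of points that satisfy the rows of layers $1,\dots,t$, pass the tests of layers $1,\dots,t-1$, and satisfy those rows of higher layers that belong to levels of $B_t$. Owners satisfy $\ell(\tau_r)\in B_{r+1}$ for $r<h$. All these requirements are therefore located in $B_t$, except possibly the row of $o_{t-1}$. Hence $N_t=\Phi_{c_t}$ when $\hat g_t=g_t$, and $N_t=\{x\in\Phi_{c_t}:g_{t-1}\le0\}$ otherwise. In both cases, $\Phi_{c_t}\subseteq N_{t-1}$ for $t\ge2$.

\begin{lemma}\label{lem:embed}
The following statements hold for every $t$.
\begin{enumerate}
\item If $x\in N_t$, then $y_t\in Y_t(\eta_t)$.
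\item Let $x$ satisfy the rows of layers above $t$ that belong to levels of $B_t$. Let $\eta$ be the input supplied by $p_t$, which is empty if $t=h$, and let $y\in Y_t(\eta)$. By changing only variables of layers $1,\dots,t$, one obtains a point of $N_t$ with $y_t=y$.
\item If $x\in N_t$, the supremum of $\hat g_t$ over $\Phi_{c_t}(x)$ equals that of $g_t$ over $Y_t(\eta_t)$.
\item If $t<h$ and $x\in N_t$, then $x$ passes the test of layer $t$ if and only if this layer is silent at $\eta_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statements 1 and 2 are immediate for $t=1$. We assume them for $t$, deduce Statements 3 and 4, and then prove them for $t+1$. They imply that, for $x\in N_t$,
\begin{equation}\label{eq:range}
\text{$y_t$ takes exactly the values in $Y_t(\eta_t)$ on the set $N_t\cap\Phi_{c_t}(x)$.}
\end{equation}

Statement 3 follows from \eqref{eq:range} if $\hat g_t=g_t$. Otherwise, let $\gamma\ge0$ be the maximum of $g_t$ over $Y_t(\eta_t)$. On $\Phi_{c_t}(x)$ we have $g_{t-1}\ge0$. The points with $g_{t-1}=0$ are those of $N_t$, and the maximum of $\hat g_t$ over them is $\gamma$. At points with $g_{t-1}\ge1$, we have $\hat g_t\le0$. If $t-1>e$, there are no other points, by the inclusion $\Phi_{c_t}\subseteq N_{t-1}$, Statement 1 for $t-1$ and Lemma~\ref{lem:layers}.

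It remains to treat the class (LP) with $t=2$ and a point with $0<g_1<1$. Level $c_1$ is optimal at this point, so $g_1$ is the sum of $\min(\pi,\pi')$ over all pairs. Rounding the bits of $y_2$ to the nearest integers thus moves them by at most $g_1<1$ in the $\ell_1$ norm. The input $\eta_2$ is valid because $Y_2(\eta_2)\ne\emptyset$. The constraints $D_2$ therefore have coefficients in $\{0,\pm1\}$ and integer right-hand sides, and they still hold after rounding. Setting $s_2=0$ then gives a point of $Y_2(\eta_2)$. Rounding changes $g_2$ by at most $M_2g_1$, so $\hat g_2\le\gamma$ at the original point.

For Statement 4, note that $Y_t(\eta_t)$ is nonempty and that scores are nonnegative on it. In case (T3), the claim is Statement 3. In the two other cases, $N_t=\Phi_{c_t}$ and we use \eqref{eq:range}. In case (T1), the point $x$ maximizes $g_t$ and has $g_t\le0$ exactly when $g_t$ vanishes on $Y_t(\eta_t)$. In case (T2), if the layer is silent, then $s_t=0$ on $Y_t(\eta_t)$ and $x$ is optimal. If it is not silent, some point of $Y_t(\eta_t)$ has $b_t=1$. Then $s_t$ is unbounded by Lemma~\ref{lem:layers}, and $x$ is not optimal.

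Finally, a point of $N_{t+1}$ lies in $N_t$ and passes the test of layer $t$. That layer is thus silent at $(y_{t+1},\eta_{t+1})$, which gives Statement 1 for $t+1$. For Statement 2, set all copies of layer $t+1$ to $(y,\eta)$. Layer $t$ is silent at this input, so Statement 2 for $t$ applies with some element of $Y_t(y,\eta)$. The resulting point passes the test of layer $t$ by Statement 4, and hence lies in $N_{t+1}$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix a structure and one of the two classes, and let $h$ be the corresponding depth. The decision problem for the instances with this structure has the following complexity.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
 & type $\Sigma$ & type $\Delta$\\\hline
\textup{(MI)} & $\Sigma_h^P$-complete & $\Delta_{h+1}^P$-complete\\
\textup{(LP)}, $h\ge2$ & $\Sigma_{h-1}^P$-complete & $\Delta_h^P$-complete\\
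\textup{(LP)}, $h=1$ & in $\mathcal P$ & in $\mathcal P$
\end{tabular}
\end{center}
Hardness holds for any prescribed tolerances and, in the class \textup{(MI)}, without continuous variables.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{thm:upper}. For hardness, we use the instance constructed above, which has polynomial size. The objective $f_1$ is zero and we take $\Gamma=0$, so the question is whether $F_1\ne\emptyset$. By Lemmas~\ref{lem:layers} and~\ref{lem:embed}, the values taken by $\xi_h$ on $N_h$ are exactly the solutions of $V_h$.

If the type is $\Sigma$, then $F_1=\Phi_1=N_h$. The instance is feasible if and only if $V_h$ has a solution.

Suppose that the type is $\Delta$. No level drives $B_h$, since otherwise $\tau_h$ would be a feedback player of level $1$ and the depth would exceed $h$. There are two cases.
\begin{enumerate}
\item If $\tau_h$ is a level, then $c_h>1$, and some level watches $B_h$ by connectivity. We let $c_h$ maximize $g_h$, and we let this watching level require the last bit of $\xi_h$ to be $1$.
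\item If $\tau_h$ is an adversary, we give its owner a variable $\lambda\in[0,M_h]$, which is integer in the class (MI). The owner has unprotected rows stating that $\lambda=g_h$ and that the last bit of $\xi_h$ is $1$, and the protected row $\hat g_h\le\lambda$. By Statement 3 of Lemma~\ref{lem:embed}, the protection holds at a point of $N_h$ exactly when $\lambda$ is at least the largest solution of $V_h$.
\end{enumerate}
In both cases, the instance is feasible if and only if $V_h$ has a solution and the largest one is odd. Proposition~\ref{prop:qbf} completes the proof.
\end{proof}

Together with Example~\ref{ex:complete}, the theorem determines how many levels a reformulation needs.

\begin{corollary}
Assume that the polynomial hierarchy does not collapse, and consider a structure of depth $h>e$. The least $k'$ such that its instances reduce in polynomial time to canonical $k'$-level instances of the same class is $h$ for type $\Sigma$ and $h+1$ for type $\Delta$. The linear instances of a structure reduce to single-level mixed-integer linear problems if and only if it has depth $1$, or depth $2$ and type $\Sigma$.
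\end{corollary}

Test (T2) uses an unbounded subproblem. For canonical problems, bounding the variables only postpones this effect, because an optimal value can still fail to be attained, as in \cite{sc2}.

\begin{proposition}\label{prop:bounded}
Let $R=\emptyset$. Theorem~\ref{thm:main} holds for the instances of \textup{(LP)} in which every variable is restricted to $[0,1]$ at its own level, once the clause $d(\sigma)\ge2$ in Definition~\ref{def:depth} is replaced by $d(\sigma)\ge3$.
\end{proposition}
\begin{proof}
For membership, the proof of Lemma~\ref{lem:relax} requires that levels of depth at most $2$ be solvable. We argue by decreasing induction on the level, so that its relaxation is exact. The value of a linear program with bounded variables is continuous on the closed set of feasible right-hand sides. By composition, the value of a level of depth $1$ is finite on a closed set and continuous there. The relaxed problem of a level of depth at most $2$ therefore has a compact feasible set, and the level is solvable. The proof of Theorem~\ref{thm:upper} is unchanged.

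For hardness, (T2) now occurs only for $t\ge3$. Remove $s_2$ and the pairs $(s_t,1-b_t)$, and restrict all variables and inputs to $[0,1]$. For each $t\ge3$, add $s_t\le b_t$ to $D_t$, give layer $2$ a new bit $r_t$ with $r_t\le s_t$, and add $r_t$ to the score $g_2$. If $h\ge3$, layer $2$ is then silent exactly when the input bits are binary, all $s_t$ lie in $[0,1)$, and $b_3=1$ implies $V_3$.

Lemma~\ref{lem:layers} thus holds for $t\ge3$ with the additional constraint $s_t\le b_t$, where validity now means binary bits and $s_t\in[0,1)$. If layer $t$ is silent, then $s_t=0$ on $Y_t$. If $Y_t$ is nonempty and the layer is not silent, then $s_t$ ranges over $[0,1)$ and has no maximum. Test (T2) works as before.
\end{proof}

\begin{example}
Let $k\ge3$ and $R=\emptyset$. Suppose that every level $i>1$ is parameterized by $i-1$, and that the only other arcs are $(k-2,k-1)$ and $(k-1,k)$. The depth is $3$ for (MI) and $k$ in the setting of Proposition~\ref{prop:bounded}, with type $\Sigma$ in both cases. The problem is $\Sigma_3^P$-complete with variables in $\{0,1\}$, but $\Sigma_{k-1}^P$-complete with variables in $[0,1]$.
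\end{example}

\section{Complexity added by near-optimality robustness}\label{sec:price}

We now compare a structure $(G,R)$ with its canonical counterpart $(G,\emptyset)$. Depths in the latter are denoted by $d_0$, and $h_0=d_0(1)$. The \emph{parent} of a level $c>1$ is the largest level outside $T_c$ that is adjacent to $T_c$. We begin with a condition on the graph under which the conclusion of \cite{bab2} holds for all protections at once.

\begin{theorem}
If the block of every level $c>1$ is watched by its parent, then $(G,R)$ and $(G,\emptyset)$ have the same depth and type for every $R$, and hence the same complexity.
\end{theorem}
\begin{proof}
A block that strictly contains $T_c$ is connected, so it contains a level outside $T_c$ adjacent to $T_c$, and therefore the parent of $c$. All inner players are thus observed, and the feedback players are the driven ones. It follows that an adversary $(i,u)$ has the same depth as level $u$. Whenever the adversary is inner to a player, so is level $u$, and one is driven exactly when the other is. Adversaries therefore change neither the depths of the levels nor the type.
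\end{proof}

Without this condition, an adversary may need to anticipate reactions that the deviating level itself ignores.

\begin{example}\label{ex:double}
For $m\ge1$, let $E_m$ be the graph on $2m+1$ levels in which every level is parameterized by all earlier ones, and each odd level $i<2m+1$ anticipates level $i+2$ only. Let $R$ consist of the pairs $(i,i+1)$ for these odd $i$. Figure~\ref{fig:double} shows the case $m=2$.

The blocks are $T_c=\{c,\dots,2m+1\}$. For $c>1$, the block $T_c$ is watched only by $c-1$ if $c$ is even, and only by $c-2$ if $c$ is odd. In the class (MI), the canonical depths from the last level to the first are therefore $1,1,2,2,\dots,m,m,m+1$. In the class (LP), they are $1,1,2,3,\dots,2m$.

With robustness, level $i+2$ is a feedback player of the adversary $(i,i+1)$, which is a feedback player of level $i$. The depth becomes $2m+1$ in both classes. All these structures have type $\Sigma$. Robustness thus turns a $\Sigma_{m+1}^P$-complete mixed-integer problem into a $\Sigma_{2m+1}^P$-complete one. For $m=1$, it turns an $\mathcal{NP}$-complete linear problem into a $\Sigma_2^P$-complete one.
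\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw},>=stealth,thick]
\foreach \i in {1,...,5} \node (n\i) at (2*\i,0) {$\i$};
\foreach \i/\j in {2/1,3/2,4/3,5/4} \draw[->,dashed,blue] (n\i) -- (n\j);
\draw[->,red] (n1) to[bend left=35] (n3);
\draw[->,red] (n3) to[bend left=35] (n5);
\end{tikzpicture}
\caption{The graph $E_2$. Solid arcs show anticipation. Dashed arcs show parameterization and are drawn only between consecutive levels. Levels $1$ and $3$ are protected against deviations of levels $2$ and $4$ respectively.}
\label{fig:double}
\end{figure}

The increase in the class (MI) also occurs when all rows are protected and all tolerances equal some $\delta>0$. Let each level $i$ choose a binary vector $\xi_i$. Let each odd level also choose a bit $b_i$ and maximize it, subject to $b_i\le b_{i+2}$ or, at the last level, to the clause inequalities of $\chi$. Give the even levels any objectives whose range has length at most $\delta$. The leader then reaches $b_1=1$ exactly when $\exists\xi_1\forall\xi_2\cdots\exists\xi_{2m+1}\,\chi$ holds.

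This does not contradict the theorems of \cite{bab2}, which assume that the deviating level stays in its complexity class when its objective is replaced. Level $2$ of $E_1$ solves a problem in $\mathcal{NP}$, but it solves a bilevel problem once it is given an objective that involves level $3$. We show finally that no structure behaves worse than these examples.

\begin{theorem}\label{thm:price}
Let $h$ be the depth of $(G,R)$. Then
\[
h_0\le h\le2h_0-1\ \text{ in the class \textup{(MI)}},\qquad
h_0\le h\le\min(2h_0-1,\,h_0+1)\ \text{ in the class \textup{(LP)}}.
\]
Both upper bounds are attained for every $h_0$. If the upper bound is attained and $(G,\emptyset)$ has type $\Sigma$, then so has $(G,R)$.
\end{theorem}
\begin{proof}
By induction, $d_0(c)\le d(c)$ for every level $c$. Moreover, $d(c)\ge2$ implies $d_0(c)\ge2$. Indeed, the first player of a chain ending at $c$ has depth $1$, so its block is both driven and watched from within $T_c$.

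Take a chain $\tau_1,\dots,\tau_h$ from Lemma~\ref{lem:chain}, with blocks $T_{c_t}$. Call an index $t<h$ \emph{exceptional} if $c_t$ is not a feedback player of $c_{t+1}$ in $(G,\emptyset)$. The sequence $d_0(c_t)$ is nondecreasing, and it increases at every other index. If there are $q$ exceptional indices, then
\begin{equation}\label{eq:count}
d_0(c_h)\ge h-q.
\end{equation}

Level $c_t$ is always driven in $c_{t+1}$. If $\tau_t$ is an adversary, then $c_t$ is also observed in $c_{t+1}$, through the owner of $\tau_t$. If $\tau_t$ and $\tau_{t+1}$ are both levels, then $c_t$ remains observed in $(G,\emptyset)$ by the first paragraph. At an exceptional index, $\tau_t$ is therefore a level and $\tau_{t+1}$ an adversary, so no two exceptional indices are consecutive. In the class (LP), the first paragraph also shows that only $t=1$ can be exceptional.

For a chain ending at level $1$, the index $h-1$ is not exceptional, so $q\le(h-1)/2$. In the class (LP), we also have $q\le1$. The upper bounds follow from \eqref{eq:count}.

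Suppose that the upper bound is attained and that $(G,R)$ has type $\Delta$. Take a chain ending at a player of depth $h$ observed in level $1$. If $h=2h_0-1$, the number $h-1$ of indices is even, so $q\le h_0-1$. If the class is (LP) and $h=h_0+1$, then $q\le1$. In both cases $d_0(c_h)\ge h_0$. As in the proof of Theorem~\ref{thm:main}, some level watches $T_{c_h}$. Hence $(G,\emptyset)$ has type $\Delta$.

The bounds are trivially attained for $h_0=1$. Example~\ref{ex:double} attains them for all $h_0\ge2$ in the class (MI) and for all even $h_0$ in the class (LP). For odd $h_0\ge3$, add to $E_m$ a new first level that parameterizes all the others. This increases both depths by one in the class (LP).
\end{proof}

In terms of complexity classes, robustness takes a $\Sigma_s^P$-complete structure at most to $\Sigma_{2s-1}^P$ in the mixed-integer case and at most to $\Sigma_{s+1}^P$ in the linear case. Linear structures of depth $1$ remain solvable in polynomial time.

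\section{Conclusion}\label{sec:conclusion}

We have determined the complexity of linear and bounded mixed-integer multilevel problems for every structure of anticipation, parameterization and near-optimality robustness. A subproblem adds a level of the polynomial hierarchy to an enclosing problem only if it is both driven and observed in that problem, and every nested sequence of such subproblems can be made to count. Near-optimality robustness has no cost when every block is watched by its parent, but it can almost double the depth otherwise.

The classification is a worst-case statement over all instances with a given structure. Its lower bounds use coupling constraints, ties between optimal responses, and the freedom to leave some rows unprotected. Under restrictions such as unique responses or anticipation through objectives only, the upper bounds remain valid, and the exact classification is left for future work. The same holds for the extension of Proposition~\ref{prop:bounded} to near-optimal robust problems.

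\end{document}
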